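\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the characterization of the BLUE\\ in continuous time regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dette, Pepelyshev and Zhigljavsky characterized the best linear unbiased estimator (BLUE) by an integral equation, for regression models in which a process is observed together with $q$ derivatives. We prove their theorem by expanding two variances. The equation says that the estimator is uncorrelated with its own residuals, and if it fails, subtracting a multiple of one residual gives a better estimator. We also show that the original statement needs an additional condition exactly when $q\ge1$ and the design set has an isolated point. With this condition the proof covers every design set.
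\end{abstract}

\section{Introduction}

Let a response process be given by
\begin{equation}\label{model}
 y(t)=\theta^Tf(t)+\epsilon(t),\qquad t\in[A,B],
\end{equation}
with an unknown parameter $\theta\in\mathbb{R}^m$, a known vector-function $f$ and a centered error process $\epsilon$ with covariance kernel $K(t,s)=\E[\epsilon(t)\epsilon(s)]$. The data are the values of $y$ and of its first $q\ge0$ mean-square derivatives on a Borel set $\T\subseteq[A,B]$. A linear estimator integrates $y^{(i)}$ against a signed vector-measure $G_i$ and sums over $i=0,\dots,q$.

The main theorem of \citet[Theorem~2.1]{DPZ16} states that an unbiased estimator of this kind is the best linear unbiased estimator (BLUE) if and only if, for some $m\times m$ matrix $D$,
\begin{equation}\label{WH}
 \sum_{i=0}^q\int_\T \frac{\partial^iK(t,s)}{\partial t^i}\,G_i(dt)=Df(s)\qquad\text{for all }s\in\T,
\end{equation}
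and that $D$ is then its covariance matrix. That work was later published as \citet{DPZ19a}. All our comments on its statements and proofs refer to the 2016 version.

For $q=0$, $m=1$ and $f\equiv1$ the criterion goes back to \citet{G50}, and \citet{N85} extended this case to random fields. \citet{P61} described the BLUE through the reproducing kernel Hilbert space of $K$, for regression functions that belong to this space. The proof of the general criterion in \citet{DPZ16} is variational. It establishes matrix convexity of the covariance functional and computes its directional derivatives. For necessity, it adds an atom to $G_0$, restores unbiasedness by inverting a perturbed matrix, locates the eigenvalues of that matrix, and applies the uniqueness theorem for the Lyapunov matrix equation.

Our purpose is to replace all these steps by the expansion of two variances. The underlying ideas are classical. An unbiased estimator has minimum variance exactly when it is uncorrelated with all unbiased estimators of zero \citep{LS50,R52}. Improving an estimator by means of such a statistic is known as covariance adjustment \citep{R67,BK83}. For finitely many observations, \citet{SJ03} develop the linear model from zero-mean statistics and residuals, and matrix proofs of the equation for the BLUE are given by \citet{PSW00} and \citet{B04}. The residual process of the continuous BLUE is used for prediction in \citet[Sect.~2.1]{DPZ19b}.

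What we add is the observation that \eqref{WH} is the classical covariance condition, tested only on the residuals of the estimator itself at single points. These residuals are linear statistics with mean zero in every model. Hence one needs no normalization, no projector or matrix inverse, and no description of all estimators of zero. None of the results cited above is used in the proof.

Section~\ref{sec:blue} fixes the notation and states the theorem. The statement includes a condition at the isolated points of $\T$, which is empty if $q=0$ or if $\T$ is an interval of positive length. Section~\ref{sec:isolated} shows that the theorem is false without this condition. The proofs are in Section~\ref{sec:appendix}.

\section{Linear estimators and the characterization of the BLUE}\label{sec:blue}

\subsection{Means and covariances of linear estimators}

As in \citet{DPZ16}, we assume that $f\in C^q([A,B])$ and that $\epsilon$ is $q$ times continuously differentiable in mean square. The interval may be unbounded, in which case its infinite endpoints are omitted. A linear estimator is a random vector
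\begin{equation}\label{est}
 \hat\theta_G=\sum_{i=0}^q\int_\T y^{(i)}(t)\,G_i(dt),
\end{equation}
where $G_0,\dots,G_q$ are $\mathbb{R}^m$-valued signed measures on $\T$ for which the integrals exist. All we require of the integrals is that $\hat\theta_G$ be square integrable and that
\begin{equation}\label{weak}
 \E[Z\hat\theta_G]=\sum_{i=0}^q\int_\T \E[Zy^{(i)}(t)]\,G_i(dt)
\end{equation}
for every $\theta$ and every square integrable real random variable $Z$. This is the defining property of the weak integral in $L^2$. It holds for the usual mean-square integral whenever $(\E[y^{(i)}(t)^2])^{1/2}$ is $|G_i|$-integrable for each $i$. In particular, it holds for all finite measures if $[A,B]$ is compact.

The class of linear estimators is closed under addition and under multiplication by constant $m\times m$ matrices. Dirac measures show that it contains $b\,y^{(j)}(s)$ for all $b\in\mathbb{R}^m$, $s\in\T$ and $0\le j\le q$.

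We write $\Cov(U,W)=\E[(U-\E U)(W-\E W)^T]$ and record three special cases of \eqref{weak}. First, $Z=1$ shows that $\hat\theta_G$ is unbiased if and only if
\begin{equation}\label{unb}
 \sum_{j=0}^q\int_\T f^{(j)}(s)\,G_j^T(ds)=I_m.
\end{equation}
Second, $Z=\epsilon(s)$ shows that the left-hand side of \eqref{WH} equals
\[
 k_G(s):=\Cov(\hat\theta_G,y(s)),\qquad s\in[A,B].
\]
Covariance with a fixed random vector commutes with mean-square limits, by the Cauchy--Schwarz inequality. Thus $k_G\in C^q([A,B])$ and
\begin{equation}\label{der}
 k_G^{(j)}(s)=\Cov(\hat\theta_G,y^{(j)}(s)),\qquad j=0,\dots,q.
\end{equation}
Third, apply \eqref{weak} to a linear estimator $\hat\theta_H$, with $Z$ running through the components of $\hat\theta_G-\E\hat\theta_G$. This gives
\begin{equation}\label{cov}
 \Cov(\hat\theta_G,\hat\theta_H)=\sum_{j=0}^q\int_\T k_G^{(j)}(s)\,H_j^T(ds).
\end{equation}
None of these covariances depends on $\theta$.

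\subsection{The main theorem}

An unbiased linear estimator $\hat\theta_G$ is a BLUE if $\Var(\hat\theta_H)-\Var(\hat\theta_G)$ is non-negative definite for every unbiased linear estimator $\hat\theta_H$.

\begin{theorem}\label{main}
In the model \eqref{model}, let $y,y^{(1)},\dots,y^{(q)}$ be observed on a Borel set $\T\subseteq[A,B]$. An unbiased linear estimator $\hat\theta_G$ is a BLUE if and only if there is an $m\times m$ matrix $D$ such that
\begin{itemize}
\item[\rm(a)] $k_G(s)=Df(s)$ for all $s\in\T$, that is, \eqref{WH} holds;
\item[\rm(b)] $k_G^{(j)}(s)=Df^{(j)}(s)$ for $j=1,\dots,q$ at every isolated point $s$ of $\T$.
\end{itemize}
Any such $D$ equals $\Var(\hat\theta_G)$.
\end{theorem}

If $q=0$ or $\T$ has no isolated points, then (b) is empty and this is Theorem~2.1 of \citet{DPZ16}. In the remaining case we obtain the necessity part of that theorem as stated, while its sufficiency part is false (Proposition~\ref{sharp}). Both $K$ and $D$ may be degenerate.

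\subsection{Random fields}

For $q=0$ the proof uses only \eqref{weak} and Dirac measures. It involves neither the topology of $\T$ nor the continuity of $f$ and $K$. So the same proof shows that, on any measurable space $\T$, an unbiased estimator $\int_\T y(t)G(dt)$ is a BLUE if and only if
\[
 \int_\T K(t,s)\,G(dt)=Df(s)\qquad\text{for all }s\in\T
\]
with some matrix $D$, which is then its covariance matrix. For $\T\subset\mathbb{R}^d$ this is Theorem~2.2 of \citet{DPZ16}. It includes the theorems of Grenander and N\"ather.

\section{Design sets with isolated points}\label{sec:isolated}

Part~I of the proof in \citet[Sect.~6.2]{DPZ16} passes from the vanishing of $k_G-\Var(\hat\theta_G)f$ on $\T$ to the vanishing of integrals of its derivatives over $\T$. This step can fail at an isolated point, even for a standard kernel.

\begin{example}
Let $[A,B]=[1,2]$, $\T=\{1,2\}$, $m=q=1$ and $f\equiv1$. Let $\epsilon$ be integrated Brownian motion, so that $K(t,s)=t^2(3s-t)/6$ for $t\le s$. Then $K(1,1)=1/3$, $K(1,2)=5/6$ and $K(2,2)=8/3$. The unbiased estimator
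\[
 \hat\theta_G=\tfrac{11}{8}\,y(1)-\tfrac38\,y(2)
\]
has $k_G(1)=k_G(2)=7/48$, so \eqref{WH} holds with $D=\Var(\hat\theta_G)=7/48$. However, $y(1)-\frac12y^{(1)}(1)$ is also unbiased, and its variance is $\frac13-\frac12+\frac14=\frac{4}{48}$.
\end{example}

The same failure occurs on every design set with an isolated point.

\begin{proposition}\label{sharp}
Let $q\ge1$ and let $\T$ have an isolated point. Then there is a model \eqref{model} with $m=1$, $f\equiv1$ and an infinitely differentiable kernel in which some unbiased estimator $\hat\theta_G$ satisfies \eqref{WH} with $D=\Var(\hat\theta_G)$ but is not a BLUE.
\end{proposition}

Thus \eqref{WH} alone characterizes the BLUE in all models on $\T$ if and only if $q=0$ or $\T$ has no isolated points.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Theorem \ref{main}}

Put $V=\Var(\hat\theta_G)$.

\medskip\noindent
\textbf{I. Necessity.} Fix $s\in\T$ and $0\le j\le q$. The residual
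\[
 r=y^{(j)}(s)-\hat\theta_G^Tf^{(j)}(s)
\]
has mean zero, and by \eqref{der}
\[
 d:=\Cov(\hat\theta_G,r)=k_G^{(j)}(s)-Vf^{(j)}(s).
\]
For every real $\alpha$, the estimator $\hat\theta_G-\alpha r d$ is linear and unbiased, and
\begin{equation}\label{improve}
 \Var(\hat\theta_G-\alpha r d)=V-\alpha\bigl(2-\alpha\Var(r)\bigr)\,dd^T.
\end{equation}
The factor $\alpha(2-\alpha\Var(r))$ is positive for small $\alpha>0$. If $\hat\theta_G$ is a BLUE, this forces $d=0$. Hence (a) and (b) hold with $D=V$.

\medskip\noindent
\textbf{II. Sufficiency.} Assume (a) and (b). The function $g=k_G-Df$ and its first $q$ derivatives vanish at every $s\in\T$. Indeed, suppose that $j\le q$ is the least order with $g^{(j)}(s)\ne0$. By Taylor's formula, $g(t)\neq0$ for all $t\ne s$ close to $s$. Then (a) shows that $j\ge1$ and that $s$ is isolated in $\T$, which contradicts (b).

By \eqref{cov} and \eqref{unb}, every unbiased linear estimator $\hat\theta_H$ therefore satisfies
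\[
 \Cov(\hat\theta_G,\hat\theta_H)=D\sum_{j=0}^q\int_\T f^{(j)}(s)\,H_j^T(ds)=D.
\]
Taking $H=G$ gives $D=V$. Consequently
\[
 0\le\Var(\hat\theta_H-\hat\theta_G)=\Var(\hat\theta_H)-D-D^T+V=\Var(\hat\theta_H)-V,
\]
and $\hat\theta_G$ is a BLUE. \hfill$\Box$

\begin{remark}
The idea of perturbing at one point in the direction $d$ is already in \citet{DPZ16}. For $j=0$ and small $\kappa$, their normalized competitor can be rewritten as
\[
 \bigl(I_m+\kappa\,d f^T(s)\bigr)^{-1}\bigl(\hat\theta_G+\kappa\,y(s)\,d\bigr)
 =\hat\theta_G+\frac{\kappa}{1+\kappa f^T(s)d}\,r d .
\]
The simplification comes from starting with the right-hand side and recognizing $d$ as $\Cov(\hat\theta_G,r)$. The change in the covariance matrix is then the explicit multiple of $dd^T$ in \eqref{improve}, and no matrix equation arises.
\end{remark}

\subsection{Proof of Proposition \ref{sharp}}

Let $s_0$ be isolated in $\T$. Choose a smooth function $\chi$ with $\chi(s_0)=1$ whose support contains no other point of $\T$. Then $\varphi(t)=(t-s_0)\chi(t)$ vanishes on $\T$, and $\varphi'(s_0)=1$. Let
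\[
 y(t)=\theta+(1+\varphi(t))\,\xi,
\]
where $\xi$ has mean $0$ and variance $1$. The kernel $K(t,s)=(1+\varphi(t))(1+\varphi(s))$ equals $1$ on $\T\times\T$. Hence the unbiased estimator $y(s_0)$ has variance $1$ and satisfies \eqref{WH} with $D=1$. It is not a BLUE, because the linear estimator $y(s_0)-y^{(1)}(s_0)$ equals $\theta$. \hfill$\Box$

\end{document}
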